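# Annealing as Acceleration: Optimal Feature Selection Schedules for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature Selection with Annealing (FSA) saves computation by discarding variables with small coefficients while gradient descent is still far from convergence. We ask how early this can be done safely when the features are correlated. For least squares with condition number $\kappa$, we determine the smallest number of data passes with which an annealing schedule retains the relevant variables on every design. With a deterministic learning rate this number is of order $\kappa$. If the constant learning rate is drawn once at random, it tends to $\lceil d\rceil$ as the number $M$ of features grows, where $d\asymp\sqrt\kappa$ is an explicit Chebyshev degree. Thus FSA reaches the accelerated rate without momentum or long steps. We also find the whole transition with its sharp constant. For failure probability $\delta$, the optimal number of passes is asymptotic to the minimum of $(x+d^2/x)/2$ over $0<x\le \log M/(2\log(1/\delta))$. The accelerated limit is also attained in logistic regression with Gaussian features.

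## 1 Introduction

Learning a sparse model from a large dataset is often limited by the number of times the data can be read. The FSA algorithm of Barbu, She, Ding and Gramajo [1] reduces this number in a simple way. After each gradient step it discards the variables with the smallest coefficients, following a schedule, and never reads their columns again. Both the saving and the risk come from discarding before convergence. Three factors govern this tradeoff.

- **Conditioning.** With correlated features, gradient descent can need order $\kappa$ steps to estimate a coefficient even roughly.
- **Dimension.** Among $M$ coefficients of total norm one, most are $O(M^{-1/2})$. To survive a removal, a relevant coefficient only has to exceed this level.
- **Reliability.** A relevant coefficient may change sign on the way to its limit, and it is lost if a removal catches it near zero.

The consistency proof in [1] removes nothing until gradient descent has nearly converged, and the best schedule is left open. This raises a basic question. *How long before convergence can FSA start removing variables, and can early removal change the order of its cost?*

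In this paper we answer this question for least squares. With a deterministic learning rate, no schedule improves on order $\kappa$ passes. A single random draw of the learning rate brings the cost down to order $\sqrt\kappa+\kappa/\log M$ at fixed sparsity, signal strength and reliability. The update and the removal rule are unchanged.

The reason is that a coefficient after $t$ steps is a polynomial in the learning rate. For a relevant variable, this polynomial can have a zero at any prescribed point until $t\asymp\kappa$, but it can vanish identically only until $t\asymp\sqrt\kappa$. In between, the largest possible multiplicity of a zero determines the risk of a removal. We compute this multiplicity asymptotically and obtain matching upper and lower bounds on the cost.

### 1.1 Some Related Works

The closest works concern backward elimination, support identification, acceleration and polynomial inequalities.

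**Backward elimination.** Recursive Feature Elimination [2] trains to convergence before each removal, as does the support recovery analysis of iterative magnitude pruning in [3]. Sun et al. [4] prove support recovery for FSA run on sample moments. She, Shen and Barbu [5] prove error bounds and linear convergence for a related quantile thresholding scheme. We know of no earlier determination of the optimal cost of FSA in terms of the condition number.

**Support identification.** For penalized problems, Nutini, Schmidt and Hare [6] show that proximal gradient descent identifies the active set in order $\kappa$ iterations, up to a logarithmic factor. Ndiaye, Fercoq and Salmon [7] bound the identification time of safe screening through the convergence rate of the solver. These arguments deduce identification from closeness to the solution. Our removals take place long before such closeness can be guaranteed.

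**Acceleration.** The rate $\sqrt\kappa$ is classically obtained by Chebyshev iteration [8] and is optimal for first order methods [9]. Our use of Chebyshev nodes to hide a variable follows the idea of that lower bound. The same rate arises from extrapolating past iterates [10], [11], or from random steps that include very long ones [12]. FSA uses none of these devices. Extrapolation with controlled coefficients, as in [10], [11], enters only in our proof.

**Polynomial inequalities.** Our extremal problem concerns incomplete polynomials in the sense of Lorentz, for which Jacobi polynomials are a known tool [13]. We combine them with Sonin's monotonicity argument [14] and a standard interpolation estimate of Remez type.

## 2 The Cost of Feature Selection with Annealing

Let $X\in\mathbb R^{N\times M}$ and $F(\beta)=\frac12\|y-X\beta\|^2$, possibly with a ridge penalty added. Assume that the Hessian $H$ of $F$ is nonsingular, and let $\hat\beta$ be the minimizer. We rescale so that
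$$\kappa^{-1}I\preceq H\preceq I,\qquad \|\hat\beta\|=1 .$$
A *problem* is such a pair $(H,\hat\beta)$ together with a set $S^*$ of relevant variables satisfying
$$|S^*|\le k,\qquad \min_{j\in S^*}|\hat\beta_j|\ge b,\qquad \|\hat\beta_{(S^*)^c}\|\le \frac{b}{8\sqrt\kappa}. \tag{1}$$
The last condition allows noise. In the regression setting of the consistency theorem of [1], these conditions hold with probability tending to one for suitable $\kappa$ and $b$.

### 2.1 Basic Algorithm Description

A *schedule* is a sequence of integers $M=M_0\ge M_1\ge\dots\ge M_E=k$. A *tuning* is a schedule together with a distribution $\pi$ on $(0,1]$. Apart from the endpoint, this is the range of learning rates allowed in the theory of [1]. A tuning may depend on $M,\kappa,k,b$ and the target reliability, but not on the problem.

> **Algorithm 1: FSA with a random learning rate**
>
> 1. Draw $\eta\sim\pi$ once and set $\beta=0$.
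> 2. For $e=1,\dots,E$:
>    - replace $\beta$ by $\beta-\eta\nabla F(\beta)$ on the remaining variables;
>    - retain the $M_e$ variables with largest $|\beta_j|$ and delete the others permanently.

The run *succeeds* if every variable of $S^*$ remains at the end. Iteration $e$ reads $M_{e-1}$ columns, so the *cost* in passes is $M^{-1}\sum_{e<E}M_e$.

Let $P^*$ be the infimum of the cost over tunings that succeed with probability at least $1-\delta$ on every problem. Let $P_{\det}$ be the same infimum when $\pi$ must be a point mass.

### 2.2 Some Implementation Details

Two removals suffice to attain our bounds. The *two-step schedule* keeps all variables until iteration $t$, cuts to $m$ variables there, and cuts to $k$ after another
$$s=\lceil 2\kappa\log(12/b)\rceil$$
iterations. Its cost is $t+sm/M$. When the learning rate is random, we take it uniform on an interval $[1-r,1]$.

Put $q=1-1/\kappa$ and $\psi=\operatorname{artanh}(\kappa^{-1/2})$. The two relevant time scales are
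$$D=\frac{\log\frac{1+b}{2b}}{\log(1/q)},\qquad d=\frac{\operatorname{arccosh}(1/b)}{2\psi}. \tag{2}$$
For large $\kappa$ we have $D\sim\kappa\log\frac{1+b}{2b}$ and $d\sim\frac12\sqrt\kappa\,\operatorname{arccosh}(1/b)$. Table 1 gives some values. The value $\kappa=361$ is the limiting condition number of the covariance $0.9^{|i-j|}$ used in [1].

**Table 1.** Optimal number of passes as $M\to\infty$, for $b=0.3$.

| $\kappa$ | 10 | 100 | 361 | 10,000 |
|---|---|---|---|---|
| Deterministic rate, $\lceil D\rceil$ | 8 | 77 | 279 | 7,732 |
| Random rate, $\lceil d\rceil$ | 3 | 10 | 18 | 94 |

### 2.3 Examples and Variants

**One relevant variable.** If $\hat\beta$ has a single nonzero entry, every schedule with $M_e>\kappa/(2\eta e)$ at each removal succeeds. Indeed, while that variable remains, the squared error after $e$ steps is at most $\exp(-2\eta e/\kappa)$. Removing it requires a squared error of at least $\min_x\{(1-x)^2+M_ex^2\}=M_e/(M_e+1)$, which forces $M_e\le\kappa/(2\eta e)$. This supports the inverse shape of the schedule recommended in [1]. All our lower bounds use just two relevant variables and no noise.

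**General convex losses.** Smoothness and strong convexity alone do not make relevant coefficients appear early. For $\kappa\ge3$, the loss
$$\tfrac1{2\kappa}\{\beta_1^2+(\beta_2-4)^2+(\beta_2-\beta_1-1)_+^2\}$$
is $1$-smooth and $\kappa^{-1}$-strongly convex, with minimizer $(1,3)$. For every $\eta\le1$, gradient descent keeps $\beta_2\le1$ and $\beta_1=0$ during the first $\lfloor\kappa/4\rfloor$ steps.

### 2.4 Optimal Cost Theorem

**Theorem 2.1.** *Let $\kappa\ge2$, $2\le k<M$, $0<b\le1/\sqrt2$ and $0<\delta<1$.*

*(i) We have $P_{\det}\ge D$ for all $M\ge4$. If $D$ is not an integer, then $P_{\det}\to\lceil D\rceil$ as $M\to\infty$ with the other parameters fixed.*

*(ii) We have $P^*\ge d$ for all $M\ge d+3$. If $d$ is not an integer, then $P^*\to\lceil d\rceil$ as $M\to\infty$ with the other parameters fixed.*

*(iii) Fix $k$ and $b$, and put $h=\log M/(2\log(1/\delta))$. If $\kappa\to\infty$, $\delta\to0$ and $h\to\infty$, at arbitrary relative rates, then*
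$$P^*=(1+o(1))\begin{cases}\dfrac12\Big(h+\dfrac{d^2}{h}\Big),& h\le d,\\[2mm] d,& h\ge d.\end{cases}$$

*(iv) For all parameter values, with an absolute constant $C$,*
$$P^*\le C\Big(d+d^2\,\frac{\log(k/\delta)}{\log M}\Big).$$

The proof follows the references.

The barrier $d$ also applies to momentum, conjugate gradients and arbitrary step sizes. For each integer $t<d$, the proof of (ii) gives a problem in which a relevant coordinate vanishes on the whole span of the first $t$ gradients. Thus, as $M\to\infty$, plain FSA can make its first removal as soon as any of these methods is guaranteed to have moved that coordinate.

Part (iii) measures what each additional feature contributes. When $h\ll d$ it reads
$$P^*\sim\frac{\kappa\,\operatorname{arccosh}^2(1/b)\,\log(1/\delta)}{4\log M}.$$
At given reliability, the gain over a deterministic rate is therefore proportional to $\log M$. Full acceleration arrives when $\log M$ reaches $2d\log(1/\delta)$, so the limits in Table 1 require very large $M$. The lower bound shows that no schedule avoids this requirement.

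### 2.5 Acceleration in Classification

The accelerated limit is not confined to quadratic losses. Let $x\sim\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $y\in\{0,1\}$ have conditional mean $\mu(x^T\beta^*)$, where $\mu(z)=1/(1+\exp(-z))$. We consider the large sample loss
$$F(\beta)=\mathbb E\big[\log(1+\exp(x^T\beta))-y\,x^T\beta\big].$$

**Proposition 2.2.** *Suppose $\|\beta^*\|=B>0$ and $\beta^*$ has at most $k$ nonzero entries, each of magnitude at least $bB$. Let $t=\lfloor d\rfloor+1$ and let $\eta$ be uniform on $(2,4)$. There are $m$ and $s$, depending only on $\kappa,k,b,B,\delta$, such that for all $M\ge m$ the two-step schedule retains the support of $\beta^*$ with probability at least $1-\delta$. Its cost is $t+O(1/M)$ passes.*

## 3 Conclusion and Future Work

This paper determined the optimal worst-case cost of FSA for least squares with correlated features. Removing variables early does not improve the order $\kappa$ when the learning rate is deterministic. With one random draw of the learning rate, the cost decreases with the dimension along an explicit curve until it meets the Chebyshev bound.

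The analysis needs a nonsingular Hessian, and hence $N\ge M$ or a ridge penalty. The formula in Theorem 2.1(iii) concerns a constant learning rate and a schedule fixed in advance. Its counterparts for data-dependent schedules and for the logistic loss remain open.

## Optimal Cost Proofs

*Proof of Theorem 2.1.* We begin with some notation. Throughout, $t$ is the iteration of the first removal, so the cost is at least $t$. The iterate just before that removal is
$$\beta^{(t)}=\{I-(I-\eta H)^t\}\hat\beta .$$
For a signed measure $\nu$ on $[1/\kappa,1]$, write $\|\nu\|$ for its total variation, call $\int d\nu$ its mass, and set
$$f_\nu(\eta)=\int\{1-(1-\eta\lambda)^t\}\,d\nu(\lambda).$$
Let $v_i$ be orthonormal eigenvectors of $H$. Then $\beta^{(t)}_j=f_\nu(\eta)$, where $\nu$ puts weight $(v_i)_j\,(v_i^T\hat\beta)$ at the $i$th eigenvalue. This measure has mass $\hat\beta_j$, and $\|\nu\|\le1$ by the Cauchy–Schwarz inequality.

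The first two lemmas reduce the upper and lower bounds to estimates of $f_\nu$.

**Lemma 1.** *Let $\eta\in[1/2,1]$ and $k\le m\le M$. If $|\beta_j^{(t)}|>m^{-1/2}$ for all $j\in S^*$, the two-step schedule succeeds. A single cut to $k$ variables at iteration $s$ also succeeds.*

*Proof.* Since $\|\beta^{(t)}\|\le1$, fewer than $m$ coordinates exceed $m^{-1/2}$ in magnitude. So the retained set $S$ contains $S^*$. Let $\tilde\beta$ minimize $F$ among vectors supported on $S$. Comparing it with the restriction of $\hat\beta$ to $S^*$ gives
$$\kappa^{-1}\|\tilde\beta-\hat\beta\|^2\le\|\hat\beta_{(S^*)^c}\|^2,$$
and hence $\|\tilde\beta-\hat\beta\|\le b/8$.

After the removal, the iterate is within distance $3$ of $\tilde\beta$. Each step multiplies this distance by at most $1-1/(2\kappa)$. After $s$ steps the iterate is therefore within $b/4+b/8$ of $\hat\beta$. By (1), its relevant coordinates have magnitude at least $5b/8$ and the others at most $b/2$. The same argument with $S=\{1,\dots,M\}$, started at zero, proves the last claim. $\square$

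**Lemma 2.** *Let $\nu$ have weights $\nu_0,\dots,\nu_n$ at points $\lambda_0,\dots,\lambda_n\in[1/\kappa,1]$, where $1\le n\le M-3$. Suppose that $\nu$ has mass $b$ and $\|\nu\|<1$, and put $\sigma=(1-\|\nu\|^2)^{1/2}$. There is a random problem with $S^*=\{1,2\}$ for which $\beta_1^{(t)}=f_\nu(\eta)$. Moreover, for each $\eta\in(0,1]$ and $\theta\in(0,1)$, with probability at least $1-\theta$,*
$$\min_{j\ge3}|\beta_j^{(t)}|\ge\frac{\theta\,\sigma\,\eta\,q^t}{2(n+1)^{3/2}\sqrt M}. \tag{3}$$

*Proof.* Take an orthonormal basis $\mathbf v_0,\dots,\mathbf v_n,\mathbf w_1,\mathbf w_2$ of $\mathbb R^{n+3}$. Let $H_0$ be diagonal in this basis, with eigenvalues $\lambda_0,\dots,\lambda_n,1,1/\kappa$. Define
$$\mathbf u=\sum_i\sqrt{\frac{|\nu_i|}{\|\nu\|}}\,\mathbf v_i,\qquad 
\mathbf c=\sum_i\operatorname{sgn}(\nu_i)\sqrt{|\nu_i|\,\|\nu\|}\,\mathbf v_i+\sigma\frac{\mathbf w_1+\mathbf w_2}{\sqrt2}.$$
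These are unit vectors with $\mathbf u^T\mathbf c=b$. Their common orthogonal complement $W$ has dimension $n+1$.

Split $\{3,\dots,M\}$ into $n+1$ nonempty groups. Let $J:\mathbb R^{n+3}\to\mathbb R^M$ be the linear isometry with
$$J\mathbf u=(1,0,\dots,0)^T,\qquad J\mathbf c=\hat\beta:=(b,\sqrt{1-b^2},0,\dots,0)^T,$$
which maps a uniformly random orthonormal basis of $W$ to the normalized indicator vectors of the groups. Put $H=JH_0J^T+I-JJ^T$. This defines a problem satisfying (1), realized by $X=H^{1/2}$ and $y=X\hat\beta$.

We have $\beta^{(t)}=J\xi$ with $\xi=\{I-(I-\eta H_0)^t\}\mathbf c$. Thus $\beta_1^{(t)}=\mathbf u^T\xi=f_\nu(\eta)$. The unit vector $(\mathbf w_1-\mathbf w_2)/\sqrt2$ lies in $W$, and its inner product with $\xi$ is
$$\frac\sigma2\{(1-\eta/\kappa)^t-(1-\eta)^t\}\ge\frac\sigma2\,\eta\,q^t .$$
This bounds the norm of the projection of $\xi$ on $W$ from below.

A coordinate of a uniform unit vector in $\mathbb R^{n+1}$ has magnitude below $x$ with probability at most $x\sqrt{n+1}$. Take $x=\theta(n+1)^{-3/2}$ and apply a union bound over the $n+1$ basis vectors. The nonzero entries of the normalized indicators are at least $M^{-1/2}$, so (3) follows. $\square$

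If (3) holds and its right side exceeds $|f_\nu(\eta)|$, the first removal deletes variable 1 or 2. Hence, if the right side exceeds $|f_\nu(\eta)|$ for all $\eta$ in a set $\mathcal E$, Fubini's theorem gives a fixed problem on which
$$\Pr(\text{failure})\ge(1-\theta)\,\pi(\mathcal E). \tag{4}$$

**Part (i):** Let $t>D$ and $\eta=1$. Consider the measure $\nu$ of a relevant coordinate. By symmetry, assume that its mass is $b'\ge b$. Its positive part has mass at most $(1+b')/2$, so
$$f_\nu(1)\ge b'-q^t\,\frac{1+b'}2\ge b-q^t\,\frac{1+b}2>0 .$$
Lemma 1 applies with $m$ independent of $M$, and the cost is $t+O(1/M)$.

Conversely, let $t<D$ and fix $\eta\in(0,1]$. If $Z$ is binomial with parameters $t$ and $\eta$, then
$$1-(1-\eta/\kappa)^t=\mathbb E(1-q^Z)\le(1-q^t)\Pr(Z\ge1).$$
Therefore
$$\alpha:=\frac{1-(1-\eta/\kappa)^t}{1-(1-\eta)^t}\le1-q^t<\frac{1-b}{1+b}.$$
Let $\nu$ put weight $b/(1-\alpha)$ at $1/\kappa$ and weight $-b\alpha/(1-\alpha)$ at $1$. It has mass $b$, and it satisfies $\|\nu\|<1$ and $f_\nu(\eta)=0$. By Lemma 2, the run fails on some problem. So every successful deterministic tuning has $t\ge\lceil D\rceil$.

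**Part (ii):** We prove three lemmas in the generality needed for (iii) and (iv). The first constructs a polynomial that serves for both the upper and the lower bounds.

**Lemma 3.** *Let $n\ge1$ and $a\ge0$ be integers, and let $\omega>0$ satisfy $\omega^2=4n(n+2a)+2a$. Put $g=0$ if $a=0$, and $g=\lceil(1+a/n)\log(9n)\rceil$ otherwise. There is a polynomial $U(\lambda)=(1-\lambda)^ap(\lambda)$, with $\deg p=n$, having the following properties.*

*(a) We have $1\le U\le U(0)$ on $[0,1/\kappa]$, and*
$$\cosh(\omega\psi)\le U(0)\le\cosh\big(\psi\sqrt{\omega^2+4a^2/\kappa}\big).$$

*(b) There are nodes $1/\kappa=\lambda_0<\dots<\lambda_n\le1$ with $(-1)^iU(\lambda_i)\ge1$ and $\lambda_n\le1/\kappa+3n/(n+a)$.*

*(c) We have $(1-\lambda)^g|U(\lambda)|\le1$ on $[1/\kappa,1]$.*

*Proof.* Substitute $1-\lambda=q\cos^2\phi$ and write $U(\lambda)=u(\phi)$. The interval $[1/\kappa,1]$ corresponds to $\phi\in[0,\pi/2]$. The interval $[0,1/\kappa]$ corresponds to $\phi=\mathrm ix$ with $0\le x\le\psi$. For $a=0$, take $u(\phi)=\cos2n\phi$, for which all claims are immediate.

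For $a\ge1$, take
$$u(\phi)=\cos^{2a}\phi\;\frac{C_{2n}^{(2a)}(\sin\phi)}{C_{2n}^{(2a)}(0)} .$$
Here $C_{2n}^{(2a)}$ is the Gegenbauer polynomial, which is even and has $2n$ simple zeros in $(-1,1)$. Thus $U$ has the required form. The Gegenbauer differential equation [14, (4.7.11)] reads
$$u''+Qu=0,\qquad Q(\phi)=\omega^2-A\tan^2\phi,\qquad A=2a(2a-1),$$
and $u(0)=1$, $u'(0)=0$.

For (a), the function $v(x)=u(\mathrm ix)$ satisfies $v''=(\omega^2+A\tanh^2x)v$, with $v(0)=1$ and $v'(0)=0$. On $[0,\psi]$ the coefficient lies between $\omega^2$ and $\omega^2+4a^2/\kappa$. So $v$ increases, and comparison with the two constant coefficient equations gives (a).

For (b), note that $Q$ decreases on $[0,\pi/2)$ and vanishes at the point $\phi_*$ with
$$\sin^2\phi_*=\frac{\omega^2}{4(n+a)^2},\qquad\text{where }\ \omega^2\le10n(n+a). \tag{5}$$
The function $u$ has $n$ simple zeros in $(0,\pi/2)$ and vanishes at $\pi/2$. Let $\phi_1<\dots<\phi_n$ maximize $|u|$ between consecutive zeros, and put $\phi_0=0$. We have $\phi_n<\phi_*$. Otherwise $|u|$ would be convex after $\phi_n$, with zero initial slope, and could not vanish at $\pi/2$.

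On $[0,\phi_*)$, Sonin's function $u^2+u'^2/Q$ has derivative $-Q'u'^2/Q^2\ge0$. Hence $|u(\phi_i)|\ge1$, with alternating signs. Since $\lambda\le1/\kappa+\sin^2\phi$, (5) gives the bound on $\lambda_n$.

For (c), the function $u'^2+Qu^2$ has derivative $Q'u^2\le0$. So $|u'|\le\omega$ and $u^2\le\omega^2/Q$ on $[0,\phi_*)$. The maximum of $|u|$ on $[0,\pi/2]$ is attained in this interval, and (5) gives
$$\max|u|\le1+\omega\phi_*\le1+\tfrac\pi2\,\omega\sin\phi_*\le9n .$$
If $\tan^2\phi\ge n/a$, then $\cos^{-2g}\phi\ge(1+n/a)^g\ge9n$. If $\tan^2\phi<n/a$, then $A/\omega^2\le a/(2n)$ implies $Q\ge\omega^2/2$, and
$$u^2\le\frac{\omega^2}{Q}\le1+\frac an\tan^2\phi\le\cos^{-4g}\phi .$$
In both cases $\cos^{2g}\phi\,|u|\le1$, which implies (c). $\square$

The next lemma shows that a relevant coefficient is rarely very small.

**Lemma 4.** *In the notation of Lemma 3, let $t=n+a+g$ and suppose $\Delta:=b-1/\cosh(\omega\psi)>0$. Let $0<r\le1/10$, and let $K\ge1$ be an integer with*
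$$(3r)^K\le\tfrac12\Delta\,(r/33)^n. \tag{6}$$
*Suppose $\|\nu\|\le1$ and $|\int d\nu|\ge b$. If $\eta$ is uniform on $[1-r,1]$, then for $0<\rho<1$,*
$$\Pr\{|f_\nu(\eta)|\le\epsilon\}<\rho,\qquad\text{where }\ \epsilon=\tfrac13\Delta\,(r/33)^n(\rho/11)^K .$$

*Proof.* Let $B_i(\lambda)=\binom ti\lambda^i(1-\lambda)^{t-i}$, and put
$$G(z)=f_\nu(1-z)=\int d\nu-\sum_{i=0}^tz^i\int B_i\,d\nu=\sum_iG_iz^i .$$
Then $|G|\le2$ on the closed unit disc.

The polynomial $R=(1-\lambda)^gU/U(0)$ has an expansion $R=\sum_{i\le n}c_iB_i$ with $c_0=1$. By Lemma 3, $|R|\le1$ on $[0,1]$ and $|R|\le1/\cosh(\omega\psi)$ on $[1/\kappa,1]$. Therefore
$$\Big|\sum_{i\le n}c_iG_i\Big|=\Big|\int(1-R)\,d\nu\Big|\ge\Delta. \tag{7}$$

To bound the $c_i$, substitute $\lambda/(1-\lambda)=nx/t$. This gives
$$\sum_{i\le n}c_i\binom ti\Big(\frac{nx}t\Big)^i=\Big(1+\frac{nx}t\Big)^tR(\lambda),$$
so the polynomial on the left is bounded by $\exp(n)$ for $x\in[0,1]$. Bernstein's lemma states that a polynomial of degree $n$ bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^n$ on the region $|z|+|z-1|\le3$. This region contains the unit disc. Since $\binom ti(n/t)^i\ge1$ for $i\le n$, Cauchy's estimate gives
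$$\sum_i|c_i|\le(n+1)6^n\exp(n)\le33^n .$$
By (7), some $i\le n$ has $|G_i|\ge\Delta\,33^{-n}$. A second use of Cauchy's estimate yields
$$\max_{|z|\le r}|G(z)|\ge\Delta\,(r/33)^n. \tag{8}$$

Suppose that the compact set $\{z\in[0,r]:|G(z)|\le\epsilon\}$ has measure at least $\rho r$. It then contains points $z_0<\dots<z_K$ with gaps at least $\rho r/K$. On $|z|\le r$, the Lagrange interpolant of $G$ at these points is bounded by
$$\epsilon\Big(\frac{2K}\rho\Big)^K\sum_{i=0}^K\frac1{i!\,(K-i)!}\le\epsilon\,(11/\rho)^K .$$
Hermite's contour formula on the unit circle bounds the interpolation error on the same disc by
$$\frac2{1-r}\Big(\frac{2r}{1-r}\Big)^{K+1}\le(3r)^K .$$
By (6), the two bounds sum to at most $\frac56\Delta(r/33)^n$. This contradicts (8). $\square$

Take $\rho=\delta/k$ and apply a union bound over $S^*$. By Lemma 1, the two-step schedule succeeds with probability at least $1-\delta$ whenever $\max(k,\epsilon^{-2})\le m\le M$. In that case
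$$P^*\le t+sm/M. \tag{9}$$

The last lemma places a zero of high order at any prescribed learning rate.

**Lemma 5.** *In the notation of Lemma 3, suppose that $t\le n$ or $t<n+a$, and let $0\le\eta_0<1$. There is a measure $\nu$ on $\lambda_0,\dots,\lambda_n$, with mass $b$ and $\|\nu\|\le bU(0)$, such that*
$$|f_\nu(\eta)|\le2\|\nu\|\exp(t/\kappa+3n)\,|\eta-\eta_0|^n\qquad(0\le\eta\le1).$$
*If $t\le n$, then $f_\nu$ vanishes identically.*

*Proof.* Let $l_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. These Lagrange weights have sign $(-1)^i$, and $\sum_il_ip_1(\lambda_i)=p_1(0)$ for every polynomial $p_1$ of degree at most $n$. Taking $p_1=p$ and using Lemma 3(b) gives
$$\sum_i|l_i|\,(1-\lambda_i)^{-a}\le U(0). \tag{10}$$
If $t\le n$, the weights $\nu_i=bl_i$ satisfy all the claims.

Otherwise, put $w(\lambda)=(1-\eta_0\lambda)^{t-n+1}$, so that $w(\lambda)\ge(1-\lambda)^a$ on $[0,1]$. Consider
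$$\nu_i=\frac{b\,l_i(1-\tau\lambda_i)}{w(\lambda_i)},\qquad0\le\tau\le1/\lambda_n .$$
By (10), $\|\nu\|\le bU(0)$ for every such $\tau$.

We choose $\tau$ to make the mass equal to $b$. At $\tau=0$, the number $b^{-1}\sum_i\nu_i$ is the value at $0$ of the interpolant of $1/w$ on $\lambda_0,\dots,\lambda_n$. At $\tau=1/\lambda_n$, it is the value at $0$ of the interpolant on $\lambda_0,\dots,\lambda_{n-1}$. All derivatives of $1/w$ are nonnegative on $[0,1]$. By the Lagrange remainder formula, the two interpolation errors at $0$ have opposite signs or vanish. Since $1/w(0)=1$, some intermediate $\tau$ gives mass $b$.

For every polynomial $p_1$ of degree less than $n$, we have $\int wp_1\,d\nu=bp_1(0)$. Hence $\int\lambda^i(1-\eta_0\lambda)^{t-i}\,d\nu$ equals $b$ for $i=0$ and vanishes for $1\le i<n$. So $f_\nu$ has a zero of order at least $n$ at $\eta_0$. On the complex disc $|\eta-\eta_0|\le1$,
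$$|f_\nu(\eta)|\le2\|\nu\|(1+\lambda_n)^t\le2\|\nu\|\exp(t/\kappa+3n).$$
The Schwarz lemma completes the proof. $\square$

We can now prove (ii). If $t>d$, take $n=t$ and $a=0$, so that $\Delta=b-1/\cosh(2t\psi)>0$. Take $r=1/10$ and $K$ large enough for (6). Then (9) holds with $m$ independent of $M$, and $P^*\le t+O(1/M)$.

If $t<d$, the same $n$ and $a$ give $bU(0)=b\cosh(2t\psi)<1$. Lemma 5 provides a measure with $f_\nu\equiv0$. By (4), with $\mathcal E=(0,1]$ and $\theta<1-\delta$, the failure probability exceeds $\delta$ on some problem. So every admissible tuning has $t\ge\lceil d\rceil$.

*Remark.* In this last problem, $(H^i\hat\beta)_1=\int\lambda^i\,d\nu=0$ for $1\le i\le t$. A method that starts at zero and moves in the span of its gradients therefore has $\beta_1=0$ after $t$ gradient evaluations. This proves the claim made after Theorem 2.1.

**Part (iii):** Put $\Phi(x)=\frac12(x+d^2/x)$ and $\bar h=\min(h,d)$. The claimed value of $P^*$ is
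$$T=\Phi(\bar h)=\min_{0<x\le h}\Phi(x).$$
Since $d^2\asymp\kappa$, $\bar h\to\infty$ and $h=o(\log M)$, we have $T=o(\kappa)$ and $\kappa/\log M=o(T)$. Fix $0<\gamma<1/4$.

*Upper bound.* Let $n=\lfloor(1-\gamma)\bar h\rfloor$, and let $a$ be the least integer with $n(n+2a)\ge(1+\gamma)d^2$. Then $\omega\psi\ge\sqrt{1+\gamma}\,\operatorname{arccosh}(1/b)$, so $\Delta$ is bounded away from zero. Since $g=o(n+a)$,
$$t=n+a+g\le\Big(\frac{1+\gamma}{1-\gamma}+o(1)\Big)T .$$

Take $K=\lceil(1+\gamma)n\rceil$ and a constant $r\le1/10$ with $(3r)^{1+\gamma}\le r/66$. Then $(3r)^K\le2^{-n}(r/33)^n$, so (6) eventually holds. With $\rho=\delta/k$,
$$\log\epsilon^{-2}=(2+2\gamma+o(1))\,n\log(1/\delta)\le(1-\gamma^2+o(1))\log M .$$
Thus (9) applies with $m=\lceil M^{1-\gamma^2/2}\rceil$. Its second term is $O(\kappa M^{-\gamma^2/2})=o(T)$. Letting $\gamma\to0$ gives $\limsup P^*/T\le1$.

*Lower bound.* Consider any tuning whose first removal occurs at $t\le(1-2\gamma)T$. Set
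$$n=\min\{t,\lceil(1+\gamma)h\rceil\},\qquad a=t-n+1 .$$
Since $\Phi(cx)\ge\Phi(x)/c$ for $c\ge1$, we have $\Phi(n)\ge T/(1+\gamma+o(1))$. So eventually $t\le(1-\gamma)\Phi(n)$, which implies $n(2t-n)\le(1-\gamma)d^2$. Also $n,a\le t=o(\kappa)$. It follows that
$$\omega^2+\frac{4a^2}\kappa=4n(2t-n)+8n+2a+\frac{4a^2}\kappa\le4(1-\gamma+o(1))\,d^2 .$$
By Lemma 3(a), $bU(0)$ is eventually at most a constant smaller than one.

Divide $(0,1]$ into $\lfloor1/(3\delta)\rfloor$ equal intervals, open on the left. One of them, $\mathcal E$, has $\pi(\mathcal E)\ge3\delta$ and length at most $6\delta$. Apply Lemma 5 with $\eta_0$ its left endpoint. If $n=t$, then $f_\nu\equiv0$. Otherwise $n\ge(1+\gamma)h$, and for $\eta\in\mathcal E$,
$$|f_\nu(\eta)|\le2\exp(1+3n)\,\eta\,(6\delta)^{n-1}=\eta\,\delta^{(1-o(1))n}\le\eta\,M^{-(1+\gamma-o(1))/2}.$$

Now apply Lemma 2 with $\theta=1/2$. Here $n=o(\log M)$, $q^t\to1$, and $\sigma$ is bounded away from zero. The right side of (3) is therefore $\eta M^{-1/2-o(1)}$, which eventually exceeds $|f_\nu(\eta)|$ throughout $\mathcal E$. By (4), the tuning fails with probability at least $3\delta/2$ on some problem.

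These estimates are uniform over tunings. Hence $\liminf P^*/T\ge1-2\gamma$, and we let $\gamma\to0$.

**Part (iv):** Put $\Lambda=\log(4/b)$, so that $d\asymp\sqrt\kappa\,\Lambda$ and $s\asymp\kappa\Lambda$ with absolute constants. For an integer $n\ge2\Lambda$, take
$$a=\Big\lceil\frac{\Lambda^2}{8n\psi^2}\Big\rceil,\qquad K=2n,\qquad r=\frac1{594}.$$
Then $\omega\psi\ge\Lambda$, so $\Delta\ge b/2$. Also $(3r)^K=2^{-n}(r/33)^n$ and $2^{-n}\le b/4$, so (6) holds. With $\rho=\delta/k$, we get $\epsilon^{-2}\le(k/\delta)^{C_0n}$ for an absolute constant $C_0\ge1$. Moreover, $t=O(n+d^2/n)$. Choose
$$n=\min\Big\{\lceil2\sqrt\kappa\,\Lambda\rceil,\ \Big\lfloor\frac{\log M}{2C_0\log(k/\delta)}\Big\rfloor\Big\}.$$

If $n\ge2\Lambda$, then (9) applies with $m=\lceil\sqrt M\rceil$. Since $sm/M=O(d^2/\log M)$, the claimed bound follows.

If $n<2\Lambda$, then $\log M=O(\Lambda\log(k/\delta))$, so $s=O(d^2\log(k/\delta)/\log M)$. The single cut in Lemma 1 then gives the bound. This completes the proof of Theorem 2.1. $\square$

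## Proof for Classification

*Proof of Proposition 2.2.* Gaussian integration by parts gives
$$\nabla F(\beta)=\chi(\beta^T\Sigma\beta)\,\Sigma\beta-\chi_*\Sigma\beta^*,$$
where $\chi(v)=\mathbb E\mu'(\sqrt v\,Z)$ for a standard normal $Z$, and $\chi_*=\chi(\beta^{*T}\Sigma\beta^*)$. The function $\chi$ takes values in $(0,1/4]$, is continuous with $\chi(0)=1/4$, and is real analytic for $v>0$.

Let $\varrho$ be the spectral measure of $\Sigma$ at $\beta^*$, a positive measure of mass $B^2$ on $[1/\kappa,1]$. Before any removal, $\beta^{(e)}=p_e(\Sigma)\beta^*$, where $p_0=0$ and
$$p_{e+1}(\lambda)=(1-\eta\chi_e\lambda)\,p_e(\lambda)+\eta\chi_*\lambda,\qquad\chi_e=\chi\Big(\int\lambda p_e^2\,d\varrho\Big).$$
Since $\chi_*=\chi(\int\lambda\,d\varrho)$, this recursion is defined for every such measure and is weakly continuous in it. For $0<\eta<4$ and $e\ge1$, we have $p_e>0$ on $[1/\kappa,1]$. So the coefficients of $p_e$ are analytic in $\eta$ on $(0,4)$. Expanding the recursion gives
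$$\beta_j^{(t)}=\sum_{i=1}^t\eta^i\,\Gamma_i(\eta,\varrho)\,\zeta_i,\qquad\zeta_i=(\Sigma^i\beta^*)_j, \tag{11}$$
where $\Gamma_i(\eta,\varrho)\to\chi_*\binom ti(-1/4)^{i-1}\ne0$ as $\eta\to0$.

Let $j$ be relevant, and take $U$ from Lemma 3 with $n=t$ and $a=0$. The polynomial $1-U/U(0)$ has no constant term. As in (7), it gives a fixed linear combination of $\zeta_1,\dots,\zeta_t$ with magnitude at least $B\Delta>0$. Also $|\zeta_i|\le B$. Hence $(\varrho,\zeta)$ lies in a compact set, independent of $M$, on which $\zeta\ne0$.

At each point of this set, (11) is an analytic function of $\eta$. It is not identically zero, because the first nonzero $\zeta_i$ dominates as $\eta\to0$. Consequently there is $\epsilon>0$, uniform over the set, with
$$\Pr\{|\beta_j^{(t)}|\le\epsilon\}<\delta/k .$$
Otherwise, a convergent sequence of parameters and the reverse Fatou lemma would give a function of the form (11) that vanishes on a set of positive measure.

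Finally, $F$ is convex and $\frac14$-smooth with minimizer $\beta^*$. While the support of $\beta^*$ is retained, neither a gradient step nor a removal increases $\|\beta-\beta^*\|$. So $\|\beta\|\le2B$ throughout. With $m=k+\lceil4B^2/\epsilon^2\rceil$, the first removal retains the support with probability at least $1-\delta$.

On the ball $\|\beta\|\le2B$, the Hessian $\mathbb E[\mu'(x^T\beta)xx^T]$ is bounded below by a positive multiple of $I$ depending only on $B$ and $\kappa$. A number $s$ of further steps, independent of $M$, therefore brings the iterate within $bB/3$ of $\beta^*$. The final cut then retains the support. $\square$
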